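# A two-thirds law for baseline-controlled linear memory in random recurrent networks

Claude

*Autonomous unpublished manuscript*

**Constant baseline currents can improve the sequence memory of a random recurrent network without changing a synapse. How much memory can they provide? We study the linear response at stable fixed points of a sigmoidal network of $N$ neurons with Gaussian couplings. The noise is at least an inverse power of $N$, and perturbations are amplified by at most a power of $N$. Under these conditions we prove that, with high probability, no baseline gives capacity above $O(N^{2/3}\log^{1/3}N)$, even when all $N$ currents are optimized with full knowledge of the couplings. The exponent is sharp for zero-mean couplings of strength $g>2$ and a sufficiently large fixed power: we construct a baseline that turns the network into an accurate delay line of length $N^{2/3-o(1)}$. For zero-mean couplings, a baseline drawn independently of them gives at most $O(\sqrt{N\log N})$. In this regime, optimized baselines improve polynomially on tuning to the edge of chaos, and remain polynomially short of the capacity $N$ that trained couplings can reach.**

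Recurrent neural networks | Memory capacity | Random matrices

> **Significance Statement.** A circuit can adapt by changing its synapses or its tonic inputs. We measure the difference on a basic task, recalling the last $K$ values of a weak signal near a stable fixed point at polynomial precision. With adjustable synapses, $K$ neurons suffice. With sufficiently strong random synapses and adjustable tonic inputs, about $K^{3/2}$ neurons are necessary and sufficient.

Ogawa, Fumarola and Mazzucato (1) showed that the mean and variance of a quenched baseline can move a random network between dynamical phases. They also argued that these two parameters give optimal sequence memory. The baseline can bring the network to the edge of chaos, where their mean-field expression for the capacity, proportional to $1/(1-g^2\langle\phi'^2\rangle)$, diverges. Earlier work reached this regime by tuning the couplings (2) or a noisy drive (3).

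The capacity of $N$ neurons cannot exceed $N$ (4), and suitably designed couplings give capacity of that order (5). A mean-field divergence does not say how much of this range baseline control can reach. It also leaves open whether the edge of chaos is the best use of a baseline.

We answer both questions for weak signals at stable fixed points. A baseline sets the gain of each neuron. For gains fixed in advance, a capacity $K\gg\sqrt{N\log N}$ is a rare event, of probability at most $e^{-cK^3/N}$. There are only $e^{O(N\log N)}$ distinguishable gain patterns, which limits $K$ to about $N^{2/3}$. Our main construction shows that this limit can be reached.

## Results

We use the model of Ref. (1),

$$x_{t+1}=J\phi(x_t)+b+\eta_t\mathbf 1,\qquad \phi(x)=\tfrac12[1+\tanh(x-\theta_0)],$$

with independent couplings $J_{ij}\sim\mathcal N(J_0/N,g^2/N)$. The parameters $g>0$, $J_0$ and $\theta_0$ are fixed and $N$ is large. The baseline $b$ may be any vector in $\mathbb R^N$.

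At a fixed point $x^0=J\phi(x^0)+b$, the linear response to the signal and to neuronal noise is

$$y_{t+1}=Ay_t+\eta_t\mathbf 1+\nu\xi_t,\qquad A=J\,\mathrm{diag}\,\phi'(x^0).\tag{1}$$

The $\eta_t$ and the coordinates of the $\xi_t$ are independent standard Gaussians, so $\nu$ is the noise-to-signal ratio. The memory curve and the capacity (4) are defined in the stationary state by

$$\mathcal C_\tau=1-\min_w\mathbb E(\eta_{t-\tau}-w\cdot y_{t+1})^2,\qquad \mathcal M=\sum_{\tau\ge0}\mathcal C_\tau .$$

We measure the amplification of perturbations by $\mathrm{amp}(A)=\sum_{t\ge0}\|A^t\|$. For $\log N\le L\le N$, a fixed point is **$L$-admissible** if

$$\mathrm{amp}(A)\le e^L\qquad\text{and}\qquad \nu\ge e^{-L}.$$

The main case is $L=a\log N$. Some restriction on precision is needed, because without noise almost every stable linear network has $\mathcal M=N$ (6). The restriction does not exclude extensive memory. An $N$-step shift register has $\mathrm{amp}(A)=N$ and capacity close to $N$ at polynomially small noise.

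**A ceiling for all baselines.** The first result allows the baseline to depend on the couplings in any way.

**Theorem 1.** *With probability at least $1-e^{-cN}$, every $L$-admissible fixed point of every baseline satisfies*

$$\mathcal M\le C\,N^{2/3}L^{1/3}.$$

*The constants $c,C>0$ depend only on $g$ and $J_0$.*

Extensive memory through the baseline alone would therefore require exponentially small noise or exponentially large amplification.

**A baseline that reaches the ceiling.** The exponent $2/3$ cannot be lowered, even if nearly perfect recall is required.

**Theorem 2.** *There is an absolute constant $a$ with the following property. Let $J_0=0$, $g>2$ and $0<\chi<1/50$. With probability tending to one, some baseline has a fixed point at which $\mathrm{amp}(A)\le N^a$ and, for $\nu\le N^{-a}$,*

$$\mathcal C_\tau\ge1-1/N\qquad\text{for all }0\le\tau\le N^{2/3-5\chi}.$$

For these parameters, the best $(a\log N)$-admissible capacity is thus $N^{2/3+o(1)}$ in probability.

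The construction has three ingredients.

1. A core population is held slightly below criticality, with a relaxation time of almost $N^{1/3}$. It supports almost $N^{1/3}$ nearly independent channels, each of which transiently amplifies a signal.
2. The baseline gives a small gain to a pool of further neurons and silences the unused ones. Pool neurons are selected because their random incoming and outgoing weights happen to be slightly correlated in a prescribed way. Together they feed the end of each channel into the start of the next.
3. A bounded number of further pools, with successively smaller gains, cancel the crosstalk between channels.

The total delay is the number of channels times the delay of each.

**Baselines that ignore the couplings.** For comparison, we bound the protocol of Ref. (1). The gains still depend on $J$ in that protocol, through the fixed-point equation.

**Theorem 3.** *Let $J_0=0$ and let $b$ be independent of $J$. With probability at least $1-e^{-\sqrt N}$, every $L$-admissible fixed point satisfies $\mathcal M\le C\sqrt{NL}$, where $C$ depends only on $g$.*

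By a union bound, this holds simultaneously for Gaussian baselines on any polynomial-size grid of means and variances. It covers every admissible fixed-point branch, including those reached by hysteresis.

## Discussion

*Edge of chaos.* In the construction, $1/(1-g^2\langle\phi'^2\rangle)$ is smaller than $N^{1/3}$, while the capacity is almost $N^{2/3}$. The memory is carried by a ring of outlying eigenvalues, which the average squared gain does not detect.

*Bias learning and gain modulation.* Gain modulation can reshape the dynamics of a fixed network (7). Williams et al. (8) proved finite-time universality for random recurrent networks with learned biases, and listed the required width as an open issue. Theorems 1 and 2 determine its exponent for delay lines in the present regime. Parameter counting would only require $N$ of order $K$. Indeed, unrestricted complex diagonal multipliers can prescribe the whole spectrum of a generic matrix (9).

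*Origins of the methods.* Several ideas come from earlier work:

- transient amplification as a memory mechanism (10);
- outliers produced by low-rank structure correlated with a random bulk (11);
- counting outliers with Jensen's formula (12);
- Schur-function averages for real Gaussian matrices (13, 14);
- regularization by a small Gaussian matrix (15);
- reduction of long non-backtracking walks to diagrams (16).

To our knowledge, the bound over all gain patterns and the matching construction by neuron selection are new.

*Limitations.* The theorems do not cover chaotic states, strong signals or time-dependent baselines. The construction uses precise knowledge of $J$. It is asymptotic, and we have not optimized $a$. A factor $N^{o(1)}$ separates the two bounds.

## Materials and Methods

**Conventions.** A star denotes the adjoint, and $T$ is always an integer. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C$ may change from line to line.

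**Two elementary bounds.** Put $\Gamma=\sum_tA^t\mathbf 1\mathbf 1^*A^{*t}$, with eigenvalues $s_1\ge s_2\ge\cdots$. The stationary covariance $\Sigma$ of Eq. 1 dominates $\Gamma+\nu^2I$. Hence $\mathcal M=\mathrm{Tr}\,\Gamma\Sigma^{-1}\le\sum_is_i/(s_i+\nu^2)$. For any subspace $V$, we have $\sum_{i>\dim V}s_i\le\sum_t\mathrm{dist}(A^t\mathbf 1,V)^2$. Therefore

$$\sum_t\mathrm{dist}(A^t\mathbf 1,V)\le\nu\quad\Longrightarrow\quad\mathcal M\le\dim V+1.\tag{2}$$

Expanding in powers of a perturbation $E$ gives

$$\mathrm{amp}(A)\|E\|\le\tfrac12\quad\Longrightarrow\quad\sum_t\|(A+E)^t-A^t\|\le2\,\mathrm{amp}(A)^2\|E\|.\tag{3}$$

**Schur averages.** Let $G$ be $N\times N$ with independent $\mathcal N(0,1/N)$ entries, and let $D$ be real diagonal. By Corollary 1 of Ref. (14), the Schur polynomial $s_\lambda$ of the eigenvalues of $GD$ has mean zero unless $\lambda=2\kappa$, and

$$\mathbb E\,s_{2\kappa}(GD)=\Omega_\kappa\prod_{(i,j)\in\kappa}\Big(1+\frac{2j-i-1}{N}\Big).\tag{4}$$

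Here $\Omega_\kappa$ is the normalized zonal polynomial of $D^2$. It equals $\int_{O(N)}\prod_i\det_i(O^*D^2O)^{\kappa_i-\kappa_{i+1}}dO$, where $\det_i$ is the leading principal minor of order $i$ (17).

**Concentration.** We use four standard inequalities (18–20). Constants may depend on the moment order $k$.

- A 1-Lipschitz function on $SO(N)$ with the Frobenius metric satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2/N}$.
- A polynomial in independent $\mathcal N(0,1/n)$ variables satisfies the Poincaré inequality $\|f-\mathbb Ef\|_{L^k}\le Cn^{-1/2}\||\nabla f|\|_{L^k}$.
- If $P$ is $n\times m$ with such entries and $W$ is fixed, the $L^k$ norm of $\|P^*WP-n^{-1}(\mathrm{Tr}\,W)I\|$ is at most $C(\sqrt m\|W\|_F+m\|W\|)/n$. This is the Hanson–Wright inequality with a net.
- For a centered Gaussian matrix $Z$ with dimensions at most $N$, the $L^k$ norm of $\|Z\|$ is at most $C\sqrt{\log N}\max(\|\mathbb EZ^*Z\|,\|\mathbb EZZ^*\|)^{1/2}$. This is the matrix Khintchine inequality.

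## Supplementary Notes

### S1 Slow eigenvalues are rare

In S1–S3, $G$ is $N\times N$ with independent $\mathcal N(0,1/N)$ entries. The diagonal matrix $D$ has entries in $[0,\Lambda]$, where $\Lambda\ge1$ is fixed, and $\rho^2=N^{-1}\mathrm{Tr}\,D^2$. We take $0<\varepsilon\le1$ with $\varepsilon^2N/L$ larger than a suitable constant. For a matrix with eigenvalues $\lambda_i$, put

$$\Psi=\sum_i\log^+(e^{2\varepsilon}|\lambda_i|).$$

**Lemma 1.** *If $\rho^2\le1+4\varepsilon$, then $\mathbb P(\Psi(GD)>C\varepsilon^2N)\le e^{-\varepsilon^3N^2}$.*

*Proof.* Let $T=\lceil\varepsilon N\rceil$, and let $E_k$ be the $k$th elementary symmetric polynomial of the numbers $\lambda_i^T$. It is real. Multiply $E_k^2$ by the Vandermonde determinant and antisymmetrize monomial by monomial. This writes $E_k^2$ as a signed sum of at most $N^{2k}$ Schur polynomials, indexed by partitions of $2kT$ with parts at most $2T$.

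We therefore need Eq. 4 for $|\kappa|=kT$ and $\kappa_1\le T$. For these partitions $\sum_i(i-1)\kappa_i\ge Tk(k-1)/2$. The product in Eq. 4 is thus at most $\exp[kT^2/N-Tk(k-1)/2N]$.

Hadamard's inequality and $x\le e^{x-1}$ give

$$\Omega_\kappa\le\int\exp\Big[\sum_j\kappa_j\big((O^*D^2O)_{jj}-1\big)\Big]dO\le\exp\big[kT(\rho^2-1)+CkT^2/N\big].$$

For the last step, the integrand is unchanged by flipping a column, so we may integrate over $SO(N)$. The exponent has Lipschitz constant at most $2\Lambda^2(\sum_j\kappa_j^2)^{1/2}\le2\Lambda^2T\sqrt k$.

Since $\log N\le\varepsilon T$, we obtain $\mathbb EE_k^2\le\exp(C\varepsilon kT-Tk^2/2N)$. The number $e^{T\Psi}$ is the Mahler measure of $\prod_i(1+ze^{2\varepsilon T}\lambda_i^T)$, so it is at most the $L^2$ norm of this polynomial on the unit circle. Thus

$$\mathbb Ee^{2T\Psi}\le\sum_{k=0}^Ne^{4\varepsilon Tk}\,\mathbb EE_k^2\le e^{C\varepsilon^2NT}.$$

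Markov's inequality finishes the proof. ∎

### S2 A large-deviation bound for memory

Eigenvalues alone do not bound memory, since a shift register is nilpotent. We pass from eigenvalues to memory by adding a tiny Gaussian matrix. The rank-one term below is needed only for Theorem 3.

**Lemma 2.** *Fix $D$ and a unit vector $u$, and put $\bar\varepsilon=\max(\varepsilon,\rho-1)$. Outside an event of probability at most $e^{-c\bar\varepsilon^3N^2}$, the following holds. Whenever $|w|\le N$ and $A=GD+wu^*$ has $\mathrm{amp}(A)\le2e^L$, there is a subspace $V$ with*

$$\dim V\le C\varepsilon N,\qquad\sum_t\mathrm{dist}(A^t\mathbf 1,V)\le e^{-2L}.$$

*Proof when $\rho\ge1+\varepsilon$.* We show that no such $A$ exists. Let $s=\lfloor\bar\varepsilon N/4\Lambda^2\rfloor$. Define orthonormal vectors by $e_0=u$ and $\beta_te_{t+1}=Q_tDG^*e_t$, where $\beta_t>0$ and $Q_t$ projects onto the complement of $e_0,\dots,e_t$. For every $w$,

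$$e_s^*(A^*)^su=\prod_{t<s}\beta_t.$$

Given the preceding steps, $G^*e_t$ has law $\mathcal N(0,I/N)$. So $\beta_t^2$ is a weighted sum of squared standard Gaussians, with weights at most $v=\Lambda^2/N$ and mean $\mu\ge\rho^2-sv$.

Concavity of the logarithm gives $\mathbb Ee^{-z\beta_t^2}\le(1+2zv)^{-\mu/2v}$ for $z>0$. Integrating against $z^{s-1}/(s-1)!$ yields, conditionally on the past,

$$\mathbb E\beta_t^{-2s}\le(\mu-2sv)^{-s}\le(1+\bar\varepsilon)^{-s}.$$

Hence

$$\mathbb P\Big(\prod_{t<s}\beta_t\le2e^L\Big)\le(2e^L)^{2s}(1+\bar\varepsilon)^{-s^2}\le e^{-c\bar\varepsilon^3N^2}.$$

*Proof when $\rho<1+\varepsilon$.* Let $E$ be $e^{-7L}$ times an independent copy of $G$. The matrix $GD+E$ has the law of $G(D^2+e^{-14L}I)^{1/2}$. By Lemma 1, outside a set of $G$ of probability $4e^{-\varepsilon^3N^2}$, the bound $\Psi(GD+E)\le C\varepsilon^2N$ has conditional probability at least $3/4$. Fix such a $G$, and fix $w$ as in the statement.

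For any fixed real $M$ and complex $z$,

$$\mathbb P\big(\|(z-M-E)^{-1}\|>t\big)\le2N^2e^{7L}/t.$$

Indeed, this event forces some column to lie within $\sqrt N/t$ of the span of the others. A unit normal to that span has real or imaginary part of length at least $2^{-1/2}$, so a one-dimensional Gaussian density bound applies. Consequently $\mathbb E\|(z-M-E)^{-1}\|^{1/2}\le e^{5L}$.

We can therefore choose $E$ so that all of the following hold, with $A'=A+E$:

- $\|E\|\le3e^{-7L}$ and $\Psi(GD+E)\le C\varepsilon^2N$;
- the mean of $\|(z-GD-E)^{-1}\|^{1/2}$ on $|z|=e^{-2\varepsilon}$ is at most $e^{6L}$;
- the area integral of $\|(z-A')^{-1}\|^{1/2}$ over $|z|\le2$ is at most $e^{6L}$.

By Jensen's formula, $\Psi(M)$ is the mean of $\log|\det(I-M/z)|$ on $|z|=e^{-2\varepsilon}$. Adding $wu^*$ to $GD+E$ multiplies this determinant by $1-u^*(z-GD-E)^{-1}w$. Hence $\Psi(A')\le C\varepsilon^2N+CL$, and $A'$ has at most $C\varepsilon N$ eigenvalues of modulus above $e^{-\varepsilon}$.

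Choose $r\in[e^{-\varepsilon},e^{-\varepsilon/2}]$ at distance more than $N^{-2}$ from all eigenvalue moduli. Subharmonicity and the area bound give $\|(z-A')^{-1}\|\le e^{20L}$ on $|z|=r$. Let $\Pi$ be the spectral projection for the eigenvalues outside this circle. Cauchy's formula gives $\|A'^t(I-\Pi)\|\le e^{20L-\varepsilon t/2}$.

Take $V$ to be the span of the range of $\Pi$ and the vectors $A'^t\mathbf 1$ with $t\le60L/\varepsilon$. Its dimension is at most $C\varepsilon N$, and $\sum_t\mathrm{dist}(A'^t\mathbf 1,V)\le e^{-8L}$. Eq. 3 transfers the estimate to $A$. ∎

### S3 Proofs of the upper bounds

Take $\Lambda=\max(1,g/2)$ and $D=g\,\mathrm{diag}\,\phi'(x^0)$. If the value of $\varepsilon$ chosen below exceeds one, the claim follows from $\mathcal M\le N$.

*Proof of Theorem 1.* First let $J_0=0$, so that $J=gG$ and $A=GD$. Cover $[0,\Lambda]^N$ by a grid of mesh $e^{-6L}$ with at most $e^{7LN}$ points. Choose $\varepsilon=C(L/N)^{1/3}$ with $C$ large. The conclusion of Lemma 2 then holds at all grid points except with probability $e^{-LN}$.

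For general $J_0$, the likelihood ratio of $J/g$ with respect to $G$ has second moment $e^{J_0^2N/g^2}$. By Cauchy–Schwarz, the exceptional probability is at most $e^{-N}$. Also $\|J\|\le C$ except with probability $e^{-cN}$.

Given an admissible fixed point, round $D$ to the grid. By Eq. 3, the rounded matrix has amplification at most $2e^L$. Its subspace $V$ from Lemma 2, with $w=0$, satisfies $\sum_t\mathrm{dist}(A^t\mathbf 1,V)\le e^{-L}$, again by Eq. 3. Now apply Eq. 2. ∎

*Proof of Theorem 3.* Condition on $b$, take $\varepsilon=C\sqrt{L/N}$, and discard the event $\|G\|>3$. Put $\sigma(x)=g|\phi(x)|/\sqrt N\le g$. If $\sigma(x^0)<1/N$, then $\phi'\le2\phi$ gives $\|A\|\le1/2$, and Eq. 2 gives $\mathcal M\le CL$.

Call a remaining admissible fixed point bad if its capacity exceeds the bound supplied by Lemma 2 and Eq. 2. By the Kac–Rice formula (21), the expected number of bad points is at most

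$$\int_{\sigma(x)\ge1/N}p(x)\;\mathbb E\big[\,|\det(I-A)|\,1_{\rm bad}\ \big|\ J\phi(x)=x-b\,\big]\,dx,$$

where $p(x)$ is the $\mathcal N(b,\sigma(x)^2I)$ density at $x$. Rounding $\sigma$ upward to a geometric grid of ratio $1+1/N$ bounds $p$ by $e$ times a sum of $O(N\log N)$ probability densities. Thus $\int p\le CN\log N$ on this domain.

Fix $x$, and put $f=\phi(x)/|\phi(x)|$ and $y=(x-b)/(g|\phi(x)|)$. Only $|y|\le3$ contributes. The conditioned matrix has the law of $G+(y-Gf)f^*$, which is independent of $Gf$. On the event $|Gf|\le2$, the Jacobian has the form in Lemma 2 with $u=Df/|Df|$. So the conditional probability of being bad is at most $2e^{-c\bar\varepsilon^3N^2}$.

The determinant is affine in $y$, and substituting $y=Gf\sim\mathcal N(0,I/N)$ gives $\det(I-GD)$. Its second moment is therefore at most $(1+9N)\,\mathbb E\det(I-GD)^2$. Expansion in principal minors and Maclaurin's inequality give

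$$\mathbb E\det(I-GD)^2=\sum_{I}\frac{|I|!}{N^{|I|}}\prod_{i\in I}D_{ii}^2\le\sum_{k=0}^N\rho^{2k}e^{-k(k-1)/2N}\le e^{C\bar\varepsilon^2N}.$$

Since $\bar\varepsilon N\ge\sqrt N$, Cauchy–Schwarz bounds the integral by $e^{-c\varepsilon^3N^2}$. This is much smaller than $e^{-\sqrt N}$. ∎

### S4 Traces of long words

The remaining notes prove Theorem 2. Set

$$\gamma=N^{-\chi},\quad T=\lfloor\gamma N^{1/3}\rfloor,\quad m=\lfloor\gamma^2T\rfloor,\quad\ell=\lfloor T/\log^2N\rfloor,\quad K=m\ell .$$

There will be $m$ channels of delay $\ell$, and $K>N^{2/3-5\chi}$. Put $\theta=(T^3/N)^{1/2}\le\gamma^{3/2}$.

Fix $c_g\in(4/g^2,1)$. The core has $n=\lfloor c_gN\rfloor$ neurons. There are $q=\lceil10/\chi\rceil$ pools, each with $n'=\lfloor(N-n)/4q\rfloor$ neurons. Let $\Pi_0,\Pi_1,\dots,\Pi_q$ be the corresponding coordinate projections.

From now on $G$ is an auxiliary matrix of size $n+qn'$ with independent $\mathcal N(0,1/n)$ entries, and $\mathrm{tr}=n^{-1}\mathrm{Tr}$. Note S7 connects it to $J$.

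We write $Z\prec z$ if $\|Z\|_{L^k}\le N^{o(1)}z$ for every fixed $k$, uniformly in all indices. This relation is preserved by sums, products and maxima over polynomially many indices. By Bernstein's inequality, it also passes to suprema over polydiscs of matrix polynomials of degree $O(T)$ in boundedly many variables.

A **word** is a cyclic product of $O(T)$ letters $G$ or $G^*$, with a deterministic diagonal **mask** at each corner between consecutive letters. A corner is a **turn** if its two letters differ. Mask entries have modulus at most one, and a mask $M$ at a non-turn satisfies $\mathrm{tr}\,MM^*\le1+C/T$. A **straight product** is a portion of a word containing only one kind of letter.

**Lemma 3.** *Every straight product $Q$ satisfies $\|Q\|\prec\sqrt T$ and $\|Q\|_F\prec\sqrt N$. If a word $W$ has a fixed number $p\ge2$ of turns, then*

$$|\mathrm{tr}\,W-W_{\rm pl}|\prec T^{p/2+1}/N,\qquad|W_{\rm pl}|\le CT^{p/2-1}.$$

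*Here $W_{\rm pl}$ is the contribution to $\mathbb E\,\mathrm{tr}\,W$ of the non-crossing Wick pairings that match each $G$ with a $G^*$.*

*Proof.* A Wick pairing glues the sides of a polygon into a connected directed graph. If the graph has cycle rank $h$, it contributes $n^{-h}$ times a product of vertex weights. The weight of a vertex is $\mathrm{tr}$ of the product of its masks. The pairings with $h=0$ give $W_{\rm pl}$.

A vertex of degree $k$ contains $k$ corners, of which $j$ are turns. A non-turn joins an incoming edge to an outgoing one, while a turn joins edges of the same kind. So $k-j$ is even, and every leaf is a turn.

Call a vertex plain if $(k,j)=(2,0)$, and a node if it is neither plain nor a leaf. Every node has $k-2+j\ge2$. The sum of $k-2+j$ over all vertices is $2h-2+p$, and leaves and plain vertices contribute zero. Hence there are at most $h-1+p/2$ nodes. Plain vertices have weight at most $1+C/T$ and all others at most $C$, so the total weight is at most $C^{h+1}$.

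Suppress the plain vertices. If there are $l$ leaves, this leaves $E$ chains, where $E'=E-l\le2h-2+p/2$. The polygon splits into $2E$ arcs, paired along the chains. Starting from a fixed turn, there are at most $4^E(2E-1)!!\le8^EE!$ ways to mark the turns and pair the arcs.

Apart from the single pairing with one chain and two leaves, exactly $E'$ chains do not end in a leaf. Their lengths can be chosen in at most $(CT)^{E'}/E'!$ ways. The length of one leaf chain then determines all the others, because the distances between consecutive turns are known. As $E!/E'!\le E^p$, there are at most $C(CT)^{2h+p/2-1}$ pairings of cycle rank $h$.

Summing over $h$ proves the bound on $W_{\rm pl}$ and gives $\mathbb E\,\mathrm{tr}\,W=W_{\rm pl}+O(T^{p/2+1}/N)$. Applied to $(QQ^*)^k$ for every fixed $k$, this gives $\|Q\|\prec\sqrt T$.

For the fluctuations, $|\nabla\mathrm{tr}\,W|\le n^{-1}\sum\|W'\|_F$, where $W'$ runs over the products obtained by deleting one letter. Each $W'$ consists of at most $p+1$ straight products. For $W=QQ^*$, the bound $\|W'\|_F\prec\sqrt N\,T^{3/2}$ and the Poincaré inequality give fluctuations $\prec T^{5/2}/N\le1$. Hence $\|Q\|_F\prec\sqrt N$. For a general word we now have $\|W'\|_F\prec\sqrt N\,T^{p/2}$, and the Poincaré inequality gives the claim. ∎

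### S5 Writing to and reading from the core

Let $B=\Pi_0G\Pi_0$. Let $P$ have $m$ columns supported on the core, with independent $\mathcal N(0,1/n)$ entries there. For $0\le i,j<T$, define write vectors and read vectors by

$$X_i=B^{*(T+i)}P,\qquad Y_j=B^jB^{*T}P.$$

Concatenate them into matrices $X$ and $Y$ with $mT$ columns each. Pool $k$ reads the core through $Y^{(k)}=(n/n')\Pi_kGY$.

For complex $|\delta_k|\le T^{-1/2}$ and $|\zeta|\le1$, put

$$D_\delta=\Pi_0+\sum_k\delta_k\Pi_k,\qquad R=\sum_{t=1}^{2T}(\zeta GD_\delta)^t.$$

Let $\alpha$ be the block column $((j+1)\zeta^jI_m)_{j<T}$ and $\beta$ the block row $(\zeta^iI_m)_{i<T}$. Define the crosstalk $\Delta^{(k)}(\zeta,\delta)$ by

$$Y^{(k)*}RX=\zeta\alpha\beta+\Delta^{(k)}.\tag{5}$$

The first term describes $m$ ideal channels.

**Lemma 4.** $\ \|X\|\prec1$, $\ \|Y\|\prec\sqrt T$, *and* $\ \sup_{\zeta,\delta}\|\Delta^{(k)}\|\prec T^2\theta$.

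*Proof.* The planar term of a word vanishes unless the word has equally many letters of each kind. Averaging over $P$ and using Lemma 3 therefore gives

$$\|\mathbb E_PX^*X\|\prec1+T^3/N,\qquad\|\mathbb E_PXX^*\|\prec mT^2/N,$$

$$\|\mathbb E_PY^*Y\|\prec T+T^4/N,\qquad\|\mathbb E_PYY^*\|\prec mT^3/N.$$

The matrix Khintchine inequality proves the first two claims. In the same way, $\|R\|\prec T^{3/2}$ and $\|R\|_F^2\prec N(T+T^4/N)\le2NT$.

Block $(j,i)$ of the left side of Eq. 5 is $P^*WP$, where

$$W=(n/n')\,B^TB^{*j}G^*\Pi_k\,R\,B^{*(T+i)}.$$

Thus $\|W\|\prec T^3$ and $\|W\|_F\prec T^2\sqrt N$.

The term of order $\zeta^t$ in $\mathrm{tr}\,W$ has four turns, and it has planar pairings only if $t=i+j+1$. Such a pairing is determined by the number $s\in\{0,\dots,j+1\}$ of letters of $B^{*j}G^*$ that are matched into $(GD_\delta)^t$.

- If $s=0$, the mask $\Pi_k$ shares a vertex with $\Pi_0$, so the weight is zero.
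- If $s\ge1$, the mask $\Pi_k$ sits at a leaf of weight $n'/n$. Every other vertex contains $\Pi_0$ and has weight one.

Therefore $|\mathrm{tr}\,W-(j+1)\zeta^{i+j+1}|\prec T^4/N$. By Hanson–Wright, each block of $\Delta^{(k)}$ has norm

$$\prec T^4/N+T^2\sqrt{m/N}+mT^3/N\le3T\theta .$$

The norm of a $T\times T$ block matrix is at most $T$ times its largest block norm. ∎

### S6 Joining the channels and cancelling crosstalk

For a sequence $f=(f_s)_{0\le s<T}$ of real $m\times m$ matrices, put $\|f\|=\max_{|\zeta|=1}\|\sum_sf_s\zeta^s\|$. Let $F(f)$ be the block Hankel matrix $(f_{i+j})_{i,j<T}$, with $f_s=0$ for $s\ge T$. Up to a reflection it is a compression of a multiplication operator, so $\|F(f)\|\le\|f\|$. Moreover,

$$\beta F(f)\alpha=\sum_{s<T}w_sf_s\zeta^s,\qquad w_s=(s+1)(s+2)/2.$$

Let $Z(\zeta)$ be an $mT\times mT$ matrix with real Taylor coefficients, analytic on the closed unit disc, and let $\|Z\|$ denote its supremum norm. For $s<T$, define $(\mathcal PZ)_s$ as the coefficient of $\zeta^s$ in $\beta Z\alpha$, divided by $w_s$. Then

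$$\mathcal PF(f)=f,\qquad\|\mathcal PZ\|\le C\log^2T\,\|Z\|.\tag{6}$$

To see the inequality, note that the Taylor polynomial of degree $s$ of $\beta Z\alpha$ involves only blocks with $i,j\le s$. The $L^1$ bound on the Dirichlet kernel bounds it by $C(s+1)^2\log T\,\|Z\|$. Now sum by parts, using $w_s^{-1}-w_{s+1}^{-1}=O((s+1)^{-3})$.

Let $S$ be the cyclic shift on $m$ coordinates. Our target $f^\circ$ has one nonzero term, $f^\circ_{\ell-2}=eS/w_{\ell-2}$, where $e=\exp(1)$. It sends each channel into the next, and $\|f^\circ\|\le C\ell^{-2}$.

Fix the pool gains $\delta_k=\gamma^{k-1}T^{-1/2}$. Write $\Delta_k^{(l)}$ for $\Delta^{(l)}$ evaluated at $(\delta_1,\dots,\delta_k,0,\dots,0)$. Starting from $U_0=Z_0=0$, define

$$f^{(k)}=f^\circ-\mathcal PZ_{k-1},\qquad F_k=F(f^{(k)}),$$

$$U_k=\zeta\sum_{l\le k}F_l\Delta_k^{(l)},\qquad Z_k=(I-U_k)^{-1}\sum_{l\le k}F_l .$$

Thus $f^{(k)}$ is the error left by the first $k-1$ pools. The correlation that pool $k$ must supply is

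$$M_k=(n/n')\,\delta_k^{-1}XF_kY^*.$$

It depends only on $P$ and on the entries of $G$ among the core and the earlier pools.

**Lemma 5.** *With probability tending to one the recursion is well defined, $\|f^{(k)}\|\le\gamma^{k-1}\|f^\circ\|$ for $k\le q+1$, and $\|M_k\|_F\le\gamma^{1/2}$ for $k\le q$.*

*Proof.* By Lemma 4 and $\theta\le\gamma^{3/2}$, we may assume $\|f^\circ\|\sup\|\Delta^{(l)}\|\le\gamma^{5/4}$ for all $l$. The bound on $f^{(1)}=f^\circ$ is trivial. Suppose the bound on $f^{(l)}$ holds for $l\le k$. Then $\|U_k\|$ and $\|U_{k-1}\|$ are at most $2\gamma^{5/4}$.

The Schwarz lemma in the variable $\delta_k$ gives

$$\|\Delta_k^{(l)}-\Delta_{k-1}^{(l)}\|\le2\gamma^{k-1}\sup\|\Delta^{(l)}\|.$$

Hence $\|U_k-U_{k-1}\|\le5\gamma^{k+1/4}$. It follows that

$$Z_k-Z_{k-1}-F_k=\big[(I-U_k)^{-1}-I\big]F_k+\big[(I-U_k)^{-1}-(I-U_{k-1})^{-1}\big]\sum_{l<k}F_l$$

has norm at most $C\gamma^{k+1/4}\|f^\circ\|$. Since $f^{(k+1)}=-\mathcal P(Z_k-Z_{k-1}-F_k)$, Eq. 6 closes the induction.

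Finally,

$$\|M_k\|_F\le C\delta_k^{-1}\|X\|\,\|Y\|\sqrt{mT}\,\|f^{(k)}\|\le N^{o(1)}\sqrt{m/T}\le\gamma^{1/2}.\qquad∎$$

If the recursion or the bound on $M_k$ fails at some stage, set that $M_k$ and all later ones to zero. Define

$$\widetilde G=G+\sum_kM_kG^*\Pi_k,\qquad r=N^{-1/K},\qquad\widehat A=re^{-1/\ell}\,\widetilde GD_\delta .$$

**Lemma 6.** *With probability tending to one, $\mathrm{amp}(\widehat A)\le N^{C}$ for an absolute constant $C$. Moreover, with $\omega=e^{2\pi\mathrm i/K}$, the matrix $\widehat A$ has eigenvalues $\lambda_j=r\omega^j+O(N^{-8})$, $0\le j<K$, whose unit left eigenvectors satisfy $|\psi_j^*\mathbf 1|\ge1/N$.*

*Proof.* We have $\widetilde GD_\delta=GD_\delta+X\mathcal Y$, where $\mathcal Y=\sum_kF_kY^{(k)*}$. Also $\mathcal YX=0$, since the pools are disjoint from the core.

Work on the disc $|\zeta|\le e^{-1/2\ell}$, where $|\zeta|^T\le e^{-(\log N)^2/2}$. By Lemma 3 we may assume $\|(GD_\delta)^t\|\le N$ for $t\le2T$. So $(I-\zeta GD_\delta)^{-1}$ exists and differs from $I+R$ by less than any power of $N$. Eq. 5 then gives

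$$I-\zeta\mathcal Y(I-\zeta GD_\delta)^{-1}X=(I-U)(I-\zeta^2Z\alpha\beta),$$

where $U$ and $Z$ are analytic and differ from $U_q$ and $Z_q$ by less than any power of $N$.

Put $\Phi=I_m-\zeta^2\beta Z\alpha$. By the Woodbury identity, $I-\zeta\widetilde GD_\delta$ is invertible exactly when $\Phi$ is, and its inverse has norm at most $N^C(1+\|\Phi^{-1}\|)$.

Now $\mathcal PZ_q=f^\circ-f^{(q+1)}$ and $\gamma^q\le N^{-10}$. The terms of $\beta Z_q\alpha$ of degree at least $T$ are negligible on our disc, by Cauchy's estimates on the unit disc. Hence

$$\Phi(\zeta)=I-e\zeta^\ell S+O(N^{-9}).$$

For $|\zeta|\le r^{1/2}e^{-1/\ell}$ we have $|e\zeta^\ell|\le1-1/m$, so $\|\Phi^{-1}\|\le2m$. Cauchy's formula gives $\|\widehat A^t\|\le N^Cr^{t/2}$, which bounds the amplification.

The determinant of $I-e\zeta^\ell S$ is $1-(e\zeta^\ell)^m$, with simple zeros $e^{-1/\ell}\omega^{-j}$. On the circle of radius $N^{-8}$ about each zero, this normal matrix has least singular value at least $N^{-8}$. By homotopy and the argument principle, $\det\Phi$ has exactly one zero inside each circle. These zeros give the $\lambda_j$.

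The construction is equivariant under independent orthogonal transformations of the core and of each pool, and these preserve the law of $(G,P)$. So $|\psi_j^*\mathbf 1|$ is distributed as $|\psi_j^*O\mathbf 1|$ for an independent block-diagonal Haar matrix $O$. On some block, the real or imaginary part of $\psi_j$ has norm at least $(2q+2)^{-1/2}$. The projection of $O\mathbf 1$ onto that part has bounded density. Hence $|\psi_j^*\mathbf 1|<1/N$ has probability $O(1/N)$, and we may sum over the $K=o(N)$ values of $j$. ∎

### S7 Finding the circuit inside the random network

**Lemma 7.** *One can select $n+qn'$ neurons so that the corresponding principal submatrix of $J/(g\sqrt{n/N})$ has law within $o(1)$ of that of $\widetilde G$ in total variation.*

*Proof.* Use the first $n$ neurons as the core, draw $P$, and reserve $4n'$ candidates for each pool. Suppose the earlier pools have been selected. Their couplings, together with $P$, determine the corresponding entries of $G$ recursively, and hence determine $M_k$.

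For a candidate, let $u$ be its normalized weights onto the core and $v$ its normalized weights from the core. These are independent $\mathcal N(0,I/n)$ vectors. In $\widetilde G$, a neuron of pool $k$ has instead the law of $(u+M_kv,v)$. The density of the second law with respect to the first is

$$\mathcal L=\exp\big(n\,u^*M_kv-\tfrac n2|M_kv|^2\big).$$

Under the second law, $\log\mathcal L$ is a Gaussian quadratic polynomial with $L^2$ norm $O(\|M_k\|_F)=O(\gamma^{1/2})$. By Hanson–Wright, the probability that $\mathcal L>2$ is smaller than any power of $N$.

Accept each candidate with probability $\min(1,\mathcal L/2)$. The acceptance rate is $1/2-o(1)$, so $n'$ candidates are accepted with probability tending to one. Each accepted pair has the required law up to an error smaller than any power of $N$. The couplings of the accepted neurons among themselves and with the earlier pools have not been inspected, so they remain independent Gaussians. Induction on $k$ completes the proof. ∎

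*Proof of Theorem 2.* Give each selected neuron $i$ the gain

$$\frac{re^{-1/\ell}(D_\delta)_{ii}}{g\sqrt{n/N}}.$$

This lies in $(0,1/2)$ because $c_g>4/g^2$. Give all other neurons the gain $N^{-a}$. Since $\phi'$ takes every value in $(0,1/2]$, these gains equal $\phi'(x^0)$ for some $x^0$. The baseline

$$b=x^0-J\phi(x^0)$$

makes $x^0$ a fixed point.

First replace the gains $N^{-a}$ by zero and set $\nu=0$. The selected neurons then evolve autonomously. By Lemma 7, their Jacobian has the properties in Lemma 6 with probability tending to one. Since $\|J\|=O(1)$, the full Jacobian also has amplification at most $N^C$.

For $0\le\tau<K$, use the linear readout

$$\mathrm{Re}\,\frac1K\sum_{j<K}(r\omega^j)^{-\tau}\,\frac{\psi_j^*y_{t+1}}{\psi_j^*\mathbf 1}=\mathrm{Re}\sum_{s\ge0}\Big[\frac1K\sum_{j<K}(r\omega^j)^{-\tau}\lambda_j^s\Big]\eta_{t-s}.$$

Its weight vector has norm at most $N^2$. Replacing $\lambda_j$ by $r\omega^j$ changes the coefficients by $O(NK^2N^{-8})$ in $\ell^1$. After this replacement the readout equals

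$$\eta_{t-\tau}+\sum_{i\ge1}N^{-i}\,\eta_{t-\tau-iK}.$$

Its root-mean-square error is therefore $O(1/N)$.

Now restore the small gains and the noise $\nu\le N^{-a}$. By Eq. 3, the amplification at most doubles and the error changes by at most $N^{C-a}$, with $C$ absolute. For a sufficiently large absolute $a$, we conclude that $\mathrm{amp}(A)\le N^a$ and $\mathcal C_\tau\ge1-1/N$ for all $\tau<K$. ∎
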